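# When is Fantope projection and selection a projection? Three thresholds for sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Fantope projection and selection (FPS) estimates an $s$-sparse, $d$-dimensional principal subspace by a semidefinite relaxation. We ask when its output is actually a projection matrix, and how many variables it selects, if no incoherence condition is imposed. FPS is accurate for every $d$ once $n\gg s^2\log p$. We show that the worst-case sample size for exactness nevertheless depends on $d$: it is of order $s^2\log p$ for $d=1$, $s^3\log p$ for $d=2$, and $s^4\log p$ for $d\ge3$. Above these thresholds FPS selects $O(s)$ variables if $d=1$ and $O(s^2)$ otherwise, and the latter order is attained. The results follow from sharp bounds in terms of the $\ell_1$ distortion of the principal subspace.

## 1 Introduction

Sparse PCA seeks a low-dimensional subspace that captures most of the variation in the data and involves few variables. Since that search is combinatorial, it is often replaced by a convex program. The FPS estimator of Vu, Cho, Lei and Rohe [1], which extends DSPCA [2] to $d>1$, makes two such replacements. Rank-$d$ projections give way to their convex hull, the Fantope, and the count of variables gives way to an entrywise $\ell_1$ penalty.

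The resulting estimator has Frobenius error of order $s\sqrt{\log p/n}$ for every $d$ and for general covariance matrices [1]. An error bound does not say whether either replacement is harmless. The output could have rank above $d$, and it could involve many irrelevant variables. One might expect both defects to disappear once the error is small, at a sample size that is again the same for all $d$.

In this paper we show that this expectation is right for $d=1$ and wrong for every larger $d$. With bounded spectrum, constant eigengap and a penalty above the noise level, the worst-case orders are as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Sample size for an exact projection | $s^2\log p$ | $s^3\log p$ | $s^4\log p$ |
| Variables then selected | $s$ | $s^2$ | $s^2$ |

Our contributions are these.

1. We give a deterministic guarantee of exactness, uniqueness and sparsity that needs no incoherence or signal-strength condition (Theorem 3.1).
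2. We show that it is sharp, jointly in the sparsity and the distortion of the subspace (Theorems 3.2 and 3.3). The relaxation can fail even for a noiseless input.
3. We deduce the three sample-size thresholds (Corollary 3.1).

All proofs are in Appendix A.

**Related work** The closest result is due to Lei and Vu [3]. They prove that the FPS solution is unique, has rank $d$ and has no false positives when $n\gtrsim s^2\log p$, under a *limited correlation condition*. That condition requires the covariances of each irrelevant variable with the relevant ones to have Euclidean norm below $\delta/(8s)$, where $\delta$ is the eigengap. We determine what happens without it.

For $d=1$, Amini and Wainwright [4] analyze block-diagonal spiked models, and Krauthgamer, Nadler and Vilenchik [5] show that the constrained program can fail to have rank one when $s\gtrsim\sqrt n$. Del Pia and Zhou [6] give rank-one conditions for spiked inputs and for inputs that are small outside one block. Exactness results for different programs appear in [7, 8].

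Our certificate follows the primal–dual witness method of [3, 4], but on a data-dependent support. Counting false positives through the size of a residual is an idea from the Lasso literature [9, 10].

**Notation** We write $|x|$ for the Euclidean norm of a vector. For a matrix, $\|A\|$, $\|A\|_F$, $\|A\|_{1,1}$ and $\|A\|_{\infty,\infty}$ are the operator, Frobenius, entrywise $\ell_1$ and entrywise maximum norms, and $A_j$ is row $j$. Elements of $\mathbb R^d$ are row vectors. The positive absolute constants $c,C$ may change between statements. Throughout, $q=\min(d,3)$.

## 2 Exactness of the relaxation

For a symmetric $p\times p$ input $S$ and $\lambda>0$, FPS solves

$$
\text{maximize } f(X):=\langle S,X\rangle-\lambda\|X\|_{1,1}\quad\text{over }\ \mathcal F^d=\{0\preceq X\preceq I,\ \operatorname{tr}X=d\}. \tag{1}
$$

An element of $\mathcal F^d$ is either a projection or has rank above $d$. Write $S=\Sigma+W$, where $\Sigma$ is the population matrix. A *sign matrix* for $X$ is a symmetric $Z$ with entries in $[-1,1]$ such that $Z_{ij}=\operatorname{sign}X_{ij}$ whenever $X_{ij}\ne0$.

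A projection $X=YY^T$, where $Y^TY=I_d$ and $Y$ has rows $y_i$, defines a norm on $\mathbb R^d$:

$$\|u\|_Y=\sum_i|y_i\cdot u|.$$

**Lemma 2.1** (Optimality conditions).

*(a) If $X=YY^T$ maximizes $f$ among rank-$d$ projections supported on $K\times K$, there are a sign matrix $Z$ on $K\times K$ and a symmetric $L$ with*

$$(SY)_j-\lambda(ZY)_j=y_jL\qquad(j\in K). \tag{2}$$

*(b) If $X=YY^T$ solves (1), we can take $K=\{1,\dots,p\}$ and choose $Z$ so that $Y$ spans a leading eigenspace of $M=S-\lambda Z$. Conversely, if such a $Z$ exists and $\lambda_d(M)>\lambda_{d+1}(M)$, then $X$ is the unique solution.*

*(c) If (2) holds with $L\succ0$, then $y_j$ is the unique minimizer of $\frac12yLy^T+\lambda\|y\|_Y-(SY)_j\cdot y$. If also $\|W\|_{\infty,\infty}\le\lambda/2$, the direction $u=y_j/|y_j|$ of each nonzero row satisfies*

$$\lambda\|u\|_Y<2|(\Sigma Y)_j|. \tag{3}$$

Two observations guide the analysis. First, by (3), the price for a variable to enter the solution depends on the direction of its row. The bias of FPS is set by the most expensive direction, while false positives can enter along the cheapest. For $d=1$ these coincide.

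Second, exactness is threatened by negative eigenvalues of $Z$. On the selected variables, $Z$ is positive semidefinite if $d=1$. If $d=2$, all but $O(s)$ selected rows point near one cheap axis, so $Z$ agrees with a positive semidefinite matrix outside $O(s)$ rows and columns. If $d\ge3$, a whole plane can be cheap, and this protection is lost.

## 3 Theory

**Assumption 1** (Gap). *$\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\delta=\lambda_d-\lambda_{d+1}>0$.*

**Assumption 2** (Sparsity). *The projection $\Pi$ onto the leading $d$-dimensional eigenspace $\mathcal M$ of $\Sigma$ has row support $J$ with $|J|\le s$.*

Adding a multiple of $I$ to $S$ does not change the solutions of (1), so positive semidefiniteness is only a normalization. Put $\kappa=\lambda_1/\delta$. We use the following bound from [1, Theorem 3.1]: if $\|W\|_{\infty,\infty}\le\lambda$, $X\in\mathcal F^d$ and $f(X)\ge f(\Pi)$, then

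$$\|X-\Pi\|_F\le4s\lambda/\delta. \tag{4}$$

It is stated there for maximizers, but its proof uses only $f(X)\ge f(\Pi)$.

### 3.1 Deterministic guarantee

Let $\alpha$ and $\beta$ be the minimum and maximum of $\|x\|_1$ over unit vectors $x\in\mathcal M$. The *distortion* of $\mathcal M$ is

$$\chi=\beta/\alpha\in[1,\sqrt s].$$

**Theorem 3.1** (Projection and selection). *Let $m=256\kappa^2s\chi^2$ and $\|W\|_{\infty,\infty}\le\lambda/2$. Suppose that either*

*(a) $\lambda\le c\,\delta/(\kappa^2s\chi^2)$, or*

*(b) $d=2$, $\lambda\le c\,\delta/(\kappa^2s\chi)$, and $\|W_{KK}\|\le\lambda\sqrt{|K|}$ whenever $|K|\le2m$.*

*Then (1) has a unique solution. It is a rank-$d$ projection with at most $m$ nonzero rows outside $J$.*

If $d=1$ then $\chi=1$. For bounded $\kappa$, DSPCA is therefore exact and $O(s)$-sparse as soon as the right side of (4) is a small constant. The same holds for most subspaces of higher dimension: by Kashin's theorem [11], a uniformly random subspace of $\mathbb R^s$ of dimension at most $s/2$ has $\chi\le C$ with probability tending to one as $s\to\infty$. Part (a) needs only entrywise control of $W$, so it also applies to the Kendall's tau inputs of [1].

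### 3.2 Sharpness

Let $r\ge k\ge1$ be integers and $p\ge Cr^2/k$. Say that $\Sigma$ has *type $(r,k)$* if it satisfies Assumptions 1 and 2 with

$$\lambda_1\le14,\qquad\delta\ge c,\qquad s\le Cr,\qquad\chi\le C\sqrt{r/k}.$$

**Theorem 3.2** (Failure of projection). *In each case below there is a $\Sigma$ of type $(r,k)$ such that, whenever $\|W\|_{\infty,\infty}\le c\lambda$, every solution of (1) has rank above $d$.*

*(a) $d=1$ and $1/r\le\lambda\le1$.*

*(b) $d=2$ and $\sqrt{k/r^3}\le\lambda\le c/r$. Here $\Sigma$ has rank six, and we also require $\|W\|\le\lambda$ and $\operatorname{range}W\subseteq\operatorname{range}\Sigma$.*

*(c) $d=3$ and $Ck/r^2\le\lambda\le c/r$.*

**Theorem 3.3** (False positives). *Let $d\in\{2,3\}$ and $r\ge Ck$. There is a $\Sigma$ of type $(r,k)$ such that, for all $0<\lambda\le ck/r^2$ and $\|W\|_{\infty,\infty}\le c\lambda$, the solution of (1) has at least $cr^2/k$ nonzero rows outside $J$.*

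Thus, for bounded $\kappa$, the threshold $\lambda\asymp\delta/(s\chi^{q-1})$ and the count $s\chi^2$ are both optimal. Taking $k=1$ shows that the relaxation can fail while the error in (4) is as small as $O(s^{-1/2})$ for $d=2$, and $O(s^{-1})$ for $d=3$. Adding $d-3$ isolated variables carries the $k=1$ examples to every larger $d$ (Lemma A.3).

### 3.3 Statistical properties

**Corollary 3.1** (Three thresholds). *Let $S=n^{-1}\sum_ix_ix_i^T$ for independent $x_i\sim N(0,\Sigma)$ with $\lambda_1\le1$, and let $\lambda\ge C\sqrt{\log p/n}$.*

*(i) If $\lambda\le c\,\delta^3/(s\chi^{q-1})$, and in particular if $\lambda\le c\,\delta^3s^{-(q+1)/2}$, the conclusion of Theorem 3.1 holds with probability at least $1-p^{-2}$.*

*(ii) If $s\ge2d$, $p\ge Cs^2$ and $Cs^{-(q+1)/2}\le\lambda\le c$, there is such a $\Sigma$, with $\delta\ge c$ and $|J|\le s$, for which with probability at least $1-p^{-2}$ every solution has rank above $d$.*

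Fix a sufficiently small constant lower bound on $\delta$. A penalty in $[C\sqrt{\log p/n},\,c]$ that makes FPS exact over the whole class then exists if and only if, up to constants,

$$n\gtrsim s^{\,1+\min(d,3)}\log p.$$

## 4 The hard instances

Let $d\in\{2,3\}$. Write $y=(y',y'')\in\mathbb R^{d-1}\times\mathbb R$ and $e=(0,1)$. Let $\Lambda_0$ be the Laplacian of the path on $d$ vertices, and put $\Lambda=4I+\Lambda_0$. The eigenvalues of $\Lambda$ are $4,6$ or $4,5,7$, and no eigenvector is orthogonal to $e$. The leading $(d-1)\times(d-1)$ block $\Lambda_0'$ of $\Lambda_0$ is positive definite.

We use three disjoint families of variables.

- There are $d-1$ cells $T_a$ of size $k$.
- A set $D$ consists of $d+1$ groups of size $2r$. Each group is split into two cells of size $r$, labelled $\sigma=1$ and $\sigma=-1$.
- There are $d$ cells $F_a$ of size $N$, with union $F$. These variables will be irrelevant.

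Fix an orthonormal basis of $\mathbb R^{d+1}$ whose first vector is entrywise positive and none of whose vectors is orthogonal to $\mathbf 1$. Copy its entries over the groups of $D$ and divide by $\sqrt{2r}$. This gives orthonormal vectors $v,\varphi_1,\dots,\varphi_d\in\mathbb R^p$. Put $b=\mathbf 1^Tv\asymp\sqrt r$ and

$$V=[k^{-1/2}\mathbf 1_{T_1},\dots,k^{-1/2}\mathbf 1_{T_{d-1}},v],\qquad\Phi=[\varphi_l]_{l\le d},\qquad U=[N^{-1/2}\mathbf 1_{F_a}]_{a\le d}.$$

Let $Q$ have rows $Q_l=-r^{-1}b\,(\mathbf 1^T\varphi_l)\,e(\Lambda-lI)^{-1}$ for $l\le d$. It does not depend on $r$. It is invertible, because in an eigenbasis of $\Lambda$ it is a Cauchy matrix with rescaled rows and columns.

Let $\Gamma$ have rows $\gamma_a$, chosen as follows. For $d=2$, take $\gamma_1=(1,1)$, $\gamma_2=(1,-1)$ and $\xi_1=\xi_2=1$. For $d=3$, take unit vectors $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ at mutual angles of $120^\circ$, and $\gamma_a=(\xi_a\Lambda_0',0)$. In both cases $\gamma_a'=\xi_a\Lambda_0'$. For a small absolute constant $\theta$, define

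$$\Sigma=V\Lambda V^T+\sum_{l=1}^d l\,\varphi_l\varphi_l^T+(4-2\theta)UU^T+\theta^2\big(U\Gamma Q^{-1}\Phi^T+\Phi Q^{-T}\Gamma^TU^T\big). \tag{5}$$

On the span of $\Phi$ and $U$, the spectrum lies in $[1-\theta,4-\theta]$. Hence $\Sigma\succeq0$, $\Pi=VV^T$ and $\delta\ge\theta$. We call this the *plain* instance.

The idea is that the penalty creates a bias of order $\lambda r$ along the spread-out column $v$. Since $\Lambda$ is not diagonal, the bias passes into the concentrated columns, where the price of entry is only $\lambda\sqrt k$. The last term of (5) shares it among the variables in $F$. Each receives about $\lambda r/\sqrt N$, which suffices for entry if $N\ll r^2/k$. For $d=3$ the three cells enter at obtuse angles, and $Z$ acquires the eigenvalue $-N$ on $F\times F$.

For $d=2$ we need a further cell that tells $F_1$ from $F_2$. Let $t$ be a large integer constant, and put

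$$\varepsilon=\lambda r,\qquad\mu=\theta^2r/\sqrt N,\qquad h=\lambda\mu.$$

In the *tilted* instance, $N=\lceil r/(t^2\varepsilon)^2\rceil$ and there is a new cell $G$ of size $t^6r$. Let $V_0$ have rows

$$(k^{-1/2},0)\ \text{ on }T_1,\qquad v_i\,(t\varepsilon\sigma_i,1)\ \text{ on }D,\qquad\lambda(b\,e\Lambda^{-1}+\mu e)\ \text{ on }G,$$

and zero rows elsewhere. Use $V=V_0(V_0^TV_0)^{-1/2}$ in (5). For $\varepsilon\le t^{-12}$ we have $V=V_0(I+O(t^6\varepsilon^2))$. This $V$ is still orthogonal to $\Phi$ and $U$, because $\sigma$ is balanced in each group.

In both instances, unit vectors of $\mathcal M$ are constant on cells of size at least $k$. Their entries are at most $k^{-1/2}$, so $\alpha\ge\sqrt k$. Hence $\Sigma$ has type $(r,k)$.

## 5 Discussion

Accuracy and exactness of FPS set in together for a single component. For subspaces, their sample sizes can differ by a factor of $s$ or $s^2$. The cause is the bias of the entrywise penalty, since all the examples allow $W=0$.

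The lower bounds have two limitations. The instances in Theorem 3.2 depend on $\lambda$, so they do not exclude a data-driven search for a penalty at which FPS is exact. Also, the sampling lower bound for $d=2$ uses a singular covariance matrix, whereas for other $d$ one may add $I$ to $\Sigma$. We do not know the threshold for $d=2$ when $\Sigma$ must be well conditioned.

## A Appendix

### A.1 Exactness

*Proof of Lemma 2.1.* (a) The rank-$d$ projections on $K$ form a manifold whose normal space at $X$ consists of the symmetric matrices commuting with $X$. Since $f$ is Lipschitz, its derivative at $X$ in every tangent direction is nonpositive. By concavity, $X$ maximizes $f$ on the affine tangent space. Some supergradient $S_{KK}-\lambda Z$ is therefore normal, which gives (2).

(b) The matrix $X$ solves (1) exactly when it maximizes $\langle M,\cdot\rangle$ on $\mathcal F^d$ for some supergradient $M=S-\lambda Z$. By Ky Fan's principle, this means that $Y$ spans a leading eigenspace of $M$. If $M$ has a gap, that maximizer is unique. Uniqueness in (1) follows because $f\le\langle M,\cdot\rangle$, with equality at $X$.

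(c) The vector $(ZY)_j$ is a subgradient of $\|\cdot\|_Y$ at $y_j$, so (2) is the optimality condition of the stated strictly convex problem. Its inner product with $u$ gives $(SY)_j\cdot u>\lambda\|u\|_Y$. Finally, $|(WY)_j\cdot u|\le\lambda\|u\|_Y/2$. ∎

*Proof of Theorem 3.1.* Rescale so that $\delta=1$ and $\lambda_1=\kappa$. In both cases $\kappa^2s\chi\lambda\le c$, and so $\lambda\sqrt{ms}\le16c$. The numerical inequalities below hold for small $c$.

Call $K\supseteq J$ *admissible* if $|K\setminus J|\le m$, in which case $|K|\le2m$. Let $X=YY^T$ maximize $f$ over all rank-$d$ projections supported on an admissible set. Lemma 2.1(a) applies to every admissible $K$ that supports $X$, and Step 1 holds for each such $K$.

**Step 1: a refined error bound.** Put $H=(I-\Pi)Y$ and $\hat\beta=\max_{|u|=1}\|u\|_Y$. By (4), $\|H\|_F\le4s\lambda$. Since $H$ vanishes outside $K$,

$$\hat\beta\le\beta+\sqrt{2m}\,\|H\|_F. \tag{6}$$

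In particular $\hat\beta\le2\sqrt s$. Hence

$$\lambda_{\min}(L)\ge\lambda_d(1-\|H\|^2)-\tfrac32\lambda\hat\beta^2\ge\lambda_d-\tfrac14>0.$$

Take the inner product of (2) with $H$. We have $\langle H,YL\rangle\ge(\lambda_d-\frac14)\|H\|_F^2$ and $\langle H,\Sigma Y\rangle\le\lambda_{d+1}\|H\|_F^2$. Therefore

$$\tfrac34\|H\|_F^2\le\sum_{i,j\in K}(W_{ji}-\lambda Z_{ji})\,H_j\cdot y_i.$$

For $j\notin J$ we have $H_j=y_j$, so those terms are nonpositive. The others sum to at most $\frac32\lambda\hat\beta\sqrt s\,\|H\|_F$. Thus $\|H\|_F\le2\lambda\hat\beta\sqrt s$. Now (6) gives $\hat\beta\le2\beta$, and so

$$\|H\|_F\le4\lambda\beta\sqrt s. \tag{7}$$

For unit $u$, (7) gives $\sum_{i\in J}|y_i\cdot u|\ge\|\Pi Yu^T\|_1-4c\alpha$. The vector $\Pi Yu^T$ has length at least $3/4$ and runs through all directions of $\mathcal M$. Consequently

$$\sum_{i\in J}|y_i\cdot u|\ge\alpha/2\quad\text{for all unit }u,\qquad\text{and}\qquad\hat\beta\ge\beta/2. \tag{8}$$

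**Step 2: the working support.** For $j\notin J$ put $g_j=(\Sigma Y)_j$. This equals $(\Sigma H)_j$, because $\Sigma\Pi=\Pi\Sigma$ has no nonzero rows outside $J$. By (7),

$$\sum_{j\notin J}|g_j|^2\le16\kappa^2\lambda^2\beta^2s. \tag{9}$$

From now on let $K=J\cup\{j\notin J:|g_j|>\lambda\alpha/4\}$. This set is admissible by (9), and it supports $X$ by (3) and (8). Take $Z$ and $L$ for this $K$. Let $E$ be $W_{KK}-\lambda Z$, padded with zeros.

**Step 3: we can arrange $\lambda_{\max}(E)\le1/4$.** In case (a), $\|E\|\le3\lambda m\le1/4$.

In case (b), let $P$ index the nonzero rows of $Y$. For $j\in P$ put $t_j=1$ and $u_j=y_j/|y_j|$. For $j\in K\setminus P$, the vector $(ZY)_j$ lies in the polygon

$$\Big\{\sum_{i\in P}z_iy_i:\ |z_i|\le1\Big\}.$$

Write it as $t_j\in[0,1]$ times a boundary point $\sum_iz_iy_i$, and let $u_j$ be a unit outer normal at that point. Necessarily $z_i=\operatorname{sign}(y_i\cdot u_j)$ whenever $y_i\cdot u_j\ne0$. Reset $Z_{ji}=Z_{ij}=t_jz_i$ for $i\in P$.

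Let $a$ be a unit vector minimizing $\|a\|_Y$, and put $\zeta_j=t_j\operatorname{sign}(u_j\cdot a)$. Reset $Z_{ij}=\zeta_i\zeta_j$ for $i,j\in K\setminus P$. The new $Z$ is still a sign matrix satisfying (2). The inner product of (2) with $u_j$ gives

$$\lambda t_j\|u_j\|_Y\le|(SY)_j|\qquad(j\in K). \tag{10}$$

Call a unit vector $u$ *steep* if $|u\cdot a|\le1/\sqrt2$. In that case every unit vector of the plane is a combination of $a$ and $u$ with coefficients at most $\sqrt2$ in absolute value. So $\hat\beta\le2\sqrt2\|u\|_Y$, and (8) gives $\|u\|_Y\ge\beta/6$. By (9), (10) and $\alpha\ge1$,

$$\sum_{j:\,u_j\text{ steep}}t_j^2\le s+\frac{72}{\lambda^2\beta^2}\big(16\kappa^2\lambda^2\beta^2s+2\|W_{KK}\|^2\big)=O(\kappa^2s).$$

If neither $u_i$ nor $u_j$ is steep, both make an angle below $\pi/4$ with the line through $a$, and then $Z_{ij}=\zeta_i\zeta_j$. In all cases $|Z_{ij}-\zeta_i\zeta_j|\le2t_it_j$. Hence $\|Z-\zeta\zeta^T\|_F^2=O(m\kappa^2s)$. Since $\zeta\zeta^T\succeq0$,

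$$\lambda_{\max}(E)\le\lambda\sqrt{2m}+O(\lambda\kappa\sqrt{ms})=O(\kappa^2s\chi\lambda)\le\tfrac14.$$

**Step 4: extending the certificate.** By (8), the convex set $\{\sum_{i\in J}z_iy_i:|z_i|\le1\}$ contains the ball of radius $\alpha/2$. So for each $j\notin K$ there is a row $B_j$, supported on $J$, with

$$B_jY=g_j,\qquad\|B_j\|_\infty\le2|g_j|/\alpha\le\lambda/2.$$

Let the other rows of $B$ be zero. By (9), $\|B\|_F\le8\kappa s\chi\lambda$.

Outside $K\times K$, define $\lambda Z=W+B+B^T$. Then $Z$ is a sign matrix for $X$, and

$$M=S-\lambda Z=\Sigma+E-B-B^T.$$

Since $B^TY=0$, we have $MY=YL$. For a unit vector $x$ orthogonal to the columns of $Y$, (4) gives $|\Pi x|\le4s\lambda$. Therefore

$$x^TMx\le\lambda_{d+1}+16\kappa s^2\lambda^2+\tfrac14+16\kappa s\chi\lambda\le\lambda_{d+1}+\tfrac12<\lambda_{\min}(L).$$

Lemma 2.1(b) completes the proof. ∎

### A.2 Sharpness

*Proof of Theorem 3.2(a).* Let $\ell=\lceil1/\lambda\rceil\le r$ and $\omega=\lambda\ell\in[1,2]$. In this proof only, let the columns of $U$ be the normalized indicators of four disjoint sets of size $\ell$, and let $v$ be that of a further set of size $8\ell$. Let $A$ be the adjacency matrix of the cycle $1,2,3,4$ with one edge negated, so that $A^2=2I$. Take

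$$\Sigma=\omega(3I+2UAU^T+4vv^T).$$

Its leading eigenvector is $v$, and it has type $(r,k)$.

For a unit vector $x$, put $y=U^Tx$. Then $\lambda\|x\|_1^2\ge\omega(\|y\|_1^2+8(v^Tx)^2)$. Also

$$\|y\|_1^2\ge|y|^2+y^TAy+2|y_1y_3|+2|y_2y_4|.$$

Hence

$$f(xx^T)/\omega\le3+4c+\big(y^TAy-|y|^2-2|y_1y_3|-2|y_2y_4|\big).$$

On the unit ball, the bracket is at most $\sqrt2-1$. Equality would require $y^TAy=\sqrt2$ with $y$ supported on one edge, where $y^TAy\le1$. By compactness, the bracket is at most $\sqrt2-1-c_0$ for an absolute $c_0>0$.

On the other hand, $X=U(I+A/\sqrt2)U^T/4$ lies in $\mathcal F^1$ and has $f(X)/\omega\ge3+\sqrt2-1-3c$. If $7c<c_0$, it beats every projection. ∎

For the instances of Section 4, we first choose $\theta$ small and then $t$ large. Constants in $O(\cdot)$ are independent of both, and those in $O_\theta(\cdot)$ may depend on $\theta$. We write $o(1)$ for a quantity that tends to zero uniformly as $t\to\infty$ with $\theta$ fixed.

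**Lemma A.1.** *In either instance, let $\varepsilon\le t^{-12}$ and $\|W\|_{\infty,\infty}\le\theta\lambda$. Suppose that $X=YY^T$ solves (1). Choose $Y$ so that $V^TY$ is symmetric positive semidefinite, and take $Z,L$ from Lemma 2.1(b). Let $P$ be the sum of $\Phi\Phi^T$ and the coordinate projection onto $F$. Then:*

*(i) $V^TY-I$, $L-\Lambda$ and $PY$ have norm $O_\theta(\varepsilon)$. Also $\sum_i|y_i|=O(\sqrt r)$, and $Y$ vanishes outside the cells.*

*(ii) For $i\in D$, $y_i=V_i+O_\theta(\varepsilon/\sqrt r)$.*

*(iii) The direction $u$ of a nonzero row in $F$ satisfies $\|u\|_Y=O_\theta(\mu)$ and $|u''|=O_\theta(\sqrt{r/N}+t\varepsilon)$.*

*(iv) Let $\bar y_a$ be the mean row on $F_a$, let $R=\max_{j\in F}|y_j|$, and let $\Delta=\sum_{i=1}^p|y_i-v_ie|$. For $j\in F_a$,*

$$(\Sigma Y)_j=4\bar y_a+h\gamma_a+O(\theta R+h\mathcal E),\qquad\mathcal E=\|L-\Lambda\|+\frac{\|\Phi^TWY\|}{\varepsilon}+\frac\Delta{\sqrt r}.$$

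*Proof.* (i) Since $s=O(t^6r)$, (4) gives $\|X-\Pi\|_F^2=O_\theta(\varepsilon)$. Hence $V^TY=I+O_\theta(\varepsilon)$ and $Y^T\Sigma Y=\Lambda+O_\theta(\varepsilon)$.

The inequalities $f(X)\ge f(\Pi)$ and $\langle\Sigma,X\rangle\le\langle\Sigma,\Pi\rangle$ give

$$\|X\|_{1,1}\le3\|\Pi\|_{1,1}\le3\Big(\sum_i|V_i|\Big)^2=O(r).$$

Each column $x$ of $Y$ satisfies $\|x\|_1^2\le\operatorname{sign}(x)^TX\operatorname{sign}(x)\le\|X\|_{1,1}$. This bounds $\sum_i|y_i|$ and shows that $L=Y^T\Sigma Y+O(\varepsilon)$. In particular $L\succeq(4-\theta/2)I$. By (3), the rows outside the cells vanish.

The projection $P$ commutes with $\Sigma$, and $\Sigma\preceq(4-\theta)I$ on its range. Take the inner product of (2) with $PY$. As in Step 1 above, the rows in $F$ contribute nonpositively to $\langle PY,(W-\lambda Z)Y\rangle$. Since $\|\varphi_l\|_1=O(\sqrt r)$, we obtain $\frac\theta2\|PY\|_F^2\le O(\varepsilon)\|\Phi^TY\|_F$. This bounds $PY$.

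(ii) For $i\in D$, (i) gives $(\Sigma Y)_i=V_i\Lambda+O_\theta(\varepsilon/\sqrt r)$ and $((W-\lambda Z)Y)_i=O(\varepsilon/\sqrt r)$. Now apply (2).

(iii) For $j\in F$, (i) gives $|(\Sigma Y)_j|=O_\theta(\varepsilon/\sqrt N)$, so (3) gives the first bound. By (ii), $\|u\|_Y\ge b|u''|-O_\theta(t\varepsilon\sqrt r)$, which gives the second.

(iv) By (ii), $Z=1$ on $D\times D$. So $(ZY)_i=be+O(\Delta)$ for $i\in D$. Multiplying (2) by $\varphi_l^T$ yields

$$\varphi_l^TY(L-lI)=-\lambda b(\mathbf 1^T\varphi_l)e+\varphi_l^TWY+O(\lambda\sqrt r\,\Delta+\theta^2\sqrt NR).$$

Thus $\Phi^TY=\varepsilon(Q+O(\mathcal E))+O(\theta^2\sqrt NR)$. Substitute this into

$$(\Sigma Y)_j=(4-2\theta)\bar y_a+\theta^2N^{-1/2}\gamma_aQ^{-1}\Phi^TY.\qquad∎$$

**Lemma A.2.** *In the plain instance, suppose that $t^{12}r\le N\le r^2/(t^2k)$, $\lambda N\le10\theta$ and $\|W\|_{\infty,\infty}\le\theta\lambda$. If a projection solves (1), then in the basis of Lemma A.1,*

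$$y_j=h\big((\xi_a,0)+O(\theta)\big)\qquad(j\in F_a).$$

*Proof.* The hypotheses give $\varepsilon\le t^{-12}$. They also show that $\sqrt k$ and $\varepsilon\sqrt r$ are $O_\theta(\mu/t)$. By Lemma A.1(ii),

$$\Delta\le O(\sqrt k)+O_\theta(\varepsilon\sqrt r)+dNR,\qquad\text{so}\qquad\lambda\Delta=O(\theta)(h+R).$$

We have $\|\Phi^TWY\|=O(\theta\varepsilon)$ and $h/\sqrt r\le\lambda$. Hence $h\mathcal E=O(\theta)(h+R)$ as well.

The first $d-1$ coordinates of $((W-\lambda Z)Y)_j$ have norm at most $2\lambda\Delta$. By Lemma A.1(iii), $|y_j''|\le\theta R$. Thus (2) and Lemma A.1(iv) give

$$y_j'(4I+\Lambda_0')=4\bar y_a'+h\xi_a\Lambda_0'+O(\theta)(h+R).$$

Averaging over $F_a$ gives $\bar y_a'=h\xi_a+O(\theta)(h+R)$. Substituting back gives the same estimate for each $y_j'$. For small $\theta$ this forces $R=O(h)$, and the claim follows. ∎

*Proof of Theorem 3.3.* Use the plain instance with $N=\lfloor r^2/(t^2k)\rfloor$. By Theorem 3.1(a), the solution is unique and is a projection. By Lemma A.2, all its rows in $F$ are nonzero. ∎

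*Proof of Theorem 3.2(c).* Use the plain instance with $N=\lfloor10\theta/\lambda\rfloor$. The hypotheses of Lemma A.2 hold, and $\lambda N\ge5\theta$. Suppose that a projection solves (1). By that lemma, $Z=1$ within each $F_a$ and $Z=-1$ between different ones.

For $w=\mathbf 1_F/\sqrt{3N}$ we get $w^TZw=-N$. Hence

$$w^TMw\ge4-2\theta+\lambda N(1-3\theta)\ge4+2\theta.$$

But $Y$ spans a leading eigenspace of $M$, so Lemma A.1(i) gives

$$w^TMw\le\lambda_{\min}(L)+\|L\|\,|Y^Tw|^2=4+o(1).$$

This is a contradiction for large $t$. ∎

*Proof of Theorem 3.2(b).* Use the tilted instance, with $c$ small enough that Lemma A.1 applies. The range of $\lambda$ and the choice of $N$ give

$$1\le\sqrt k\le\varepsilon\sqrt r=O_\theta(\mu/t^2),\qquad\mu\asymp\theta^2t^2\varepsilon\sqrt r,\qquad\mu/N\asymp t^4\varepsilon h.$$

Suppose that a projection solves (1). By the range condition on $W$, the rows of $S$ agree within each cell. By Lemma 2.1(c), so do the rows of $Y$.

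For a cell $B$, let $y_B$ be the common row and put $m_B=|B|y_B$. Let $Z_{BB'}$ be the mean of $Z$ on $B\times B'$. We abbreviate the subscript $F_a$ to $a$. Averaging (2) over a cell gives

$$(SY)_B-y_BL=\lambda\sum_{B'}Z_{BB'}m_{B'}. \tag{11}$$

Since $\|W\|\le\lambda$, we have $|(WY)_B|\le\lambda/\sqrt{|B|}$. Also $|m_{T_1}|=O(\sqrt k)$, and Lemma A.1 gives

$$m_B=rv_B(t\varepsilon\sigma_B,1)+O_\theta(\varepsilon\sqrt r)\quad(B\subset D),\qquad|m_a|=O_\theta(\mu),\qquad|m_a''|=O_\theta(t^2\varepsilon)|m_a|. \tag{12}$$

**Step 1: the row on $G$.** Put

$$x=\frac{y_G}h,\qquad z=\frac{Z_{G1}m_1'+Z_{G2}m_2'}\mu,\qquad\nu=\frac1\mu\sum_{B\subset D}(1-Z_{GB})m_B''.$$

By construction, $(SY)_G=\lambda\big(be+\mu e\Lambda+O_\theta(\varepsilon\sqrt r)\big)$. We also have $m_G=t^6\varepsilon\mu x$ and $\sum_{B\subset D}rv_B=b$. Dividing (11) by $h$ therefore gives

$$(x-e)\Lambda=(-z,\nu)+O_\theta(1/t)(1+|x|). \tag{13}$$

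We bound the inner product of $(-z,\nu)$ with $x-e$. Since $Z_{Ga}\,m_a\cdot x\ge0$, (12) gives $-zx'\le O_\theta(t^2\varepsilon)|x|$. Next, $0\le\nu\le O_\theta(1/(t^2\varepsilon))$. If $\nu>0$, then $x\cdot m_B\le0$ for some $B\subset D$, so $x''\le O_\theta(t\varepsilon)|x|$. In either case $\nu(x''-1)\le O_\theta(1/t)|x|$.

The inner product of (13) with $x-e$ now gives $4|x-e|^2\le O_\theta(1/t)(1+|x|)^2$. Hence $x=e+o(1)$. With the first coordinate of (13), we conclude that

$$y_G''>0,\qquad m_G=o(\mu),\qquad Z_{G1}m_1'+Z_{G2}m_2'=o(\mu). \tag{14}$$

**Step 2: both $F_1$ and $F_2$ are selected.** We now have $\Delta=O_\theta(\mu)$ and $\|\Phi^TWY\|/\varepsilon\le1/r\le\varepsilon^2$. So $\mathcal E=O_\theta(t^2\varepsilon)$. Also $|(WY)_a|\le h/(\theta^2r)$. By (11) and Lemma A.1(iv),

$$y_a\Lambda_0+\lambda\sum_BZ_{aB}m_B=h\gamma_a+O(\theta R)+O_\theta(t^2\varepsilon h). \tag{15}$$

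Since $R=O_\theta(\mu/N)=o(h)$, the two coordinates of (15) give

$$Z_{a1}m_1'+Z_{a2}m_2'=\mu(1+o(1)),\qquad\sum_{B\subset D}Z_{aB}m_B''=\mu(\gamma_a''+o(1)). \tag{16}$$

The first relation implies $R\ge\mu/(3N)$. Hence $t^2\varepsilon h=O(R/t^2)$.

Choose $a$ with $|y_a|=R$, let $a^*$ be the other index, and put $u=y_a/R$. Then $u''=O_\theta(t^2\varepsilon)$ and $\sum_BZ_{aB}m_B\cdot u=\|u\|_Y\ge0$. So (15) forces $u=(1,0)+o(1)$.

Subtract equation (15) for $a^*$ from that for $a$, and take the inner product with $u$. We have

$$\sum_BZ_{a^*B}m_B\cdot u\le\|u\|_Y,\qquad h(\gamma_a-\gamma_{a^*})\cdot u=\pm2hu''=o(R).$$

Since $\Lambda_0'=1$, it follows that $y_a'-y_{a^*}'\le O(\theta R)$. Thus $y_1',y_2'\in[R/2,R]$. Together with (12) and (16), this gives

$$Z_{11}=Z_{12}=Z_{22}=1,\qquad m_1',m_2'\ge\mu/4. \tag{17}$$

**Step 3: $G$ separates $F_1$ from $F_2$.** By (12), $\sum_{B\subset D}\sigma_Bm_B''=o(\mu)$. Moreover, for $B\subset D$ we have $m_B''>0$, and $m_B'$ has the sign of $\sigma_B$.

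Since $\gamma_1''=1$, (16) shows that $Z_{1B}>\sigma_B$ for some $B\subset D$. For this cell, $\sigma_B=-1$ and $y_1\cdot m_B\ge0$. As $y_1'>0>m_B'$, we get $y_1''>0$. The same argument with $\gamma_2''=-1$ gives $y_2''<0$.

Recall that $y_G''>0$. If $y_G'\ge0$, then $Z_{G1}=1$, and (14) and (17) force $Z_{G2}<0$. If $y_G'<0$, then $Z_{G2}=-1$, and they force $Z_{G1}>0$. In both cases $Z_{G1}-Z_{G2}\ge1$.

**Step 4: the contradiction.** Let

$$w=|G|^{-1/2}\mathbf 1_G+N^{-1/2}(\mathbf 1_{F_2}-\mathbf 1_{F_1}).$$

By (17) and Step 3,

$$\lambda w^TZw\le\lambda|G|-2\lambda\sqrt{|G|N}\le1-2t.$$

Since $w^TSw\ge-3\lambda\ge-1$, we get $w^TMw\ge2t-2$. But $|w|^2=3$ and $\lambda_{\max}(M)=\lambda_{\max}(L)\le7$. This is impossible for large $t$. ∎

### A.3 Sample sizes

**Lemma A.3.** *Let $\Sigma_0$ be a plain instance for dimension three, and let $\Sigma=\Sigma_0\oplus10I_{d-3}$. If $\|W\|_{\infty,\infty}<\lambda\le1$, every solution of (1) has the form $X_0\oplus I_{d-3}$, where $X_0$ solves the problem of dimension three on the first block.*

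*Proof.* Treat each added variable as its own block. Deleting the entries of $X$ between blocks keeps it in $\mathcal F^d$. If any were nonzero, this strictly increases $f$, because the corresponding entries of $S$ are smaller than $\lambda$ in absolute value. So solutions are block diagonal.

Suppose an added diagonal entry is below one. Shrink $X_0$ slightly and transfer the freed trace to that entry. Per unit of trace, the gain is at least $10-2\lambda\ge8$. The loss is at most $7$, since $f(X_0)\le\langle\Sigma_0,X_0\rangle\le7\operatorname{tr}X_0$. This contradicts optimality. ∎

*Proof of Corollary 3.1.* We use the following standard bound [12, Theorem 4.6.1]. If $\ell+x\le n$, the compression of $W$ to a fixed $\ell$-dimensional subspace has norm $O(\sqrt{(\ell+x)/n})$ with probability at least $1-2e^{-x}$.

(i) The hypotheses make $m\lambda^2$ small, so $14m\log p\le n$. Apply the bound to every coordinate set $K$ with $|K|\le2m$, taking $x=5|K|\log p$. With probability at least $1-p^{-2}$, all these sets satisfy $\|W_{KK}\|\le\lambda\sqrt{|K|}/4$. Sets of size two give $\|W\|_{\infty,\infty}\le\lambda/2$. Since $\delta/\kappa^2\ge\delta^3$, Theorem 3.1 applies.

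(ii) Apply Theorem 3.2 in dimension $q$, with penalty $14\lambda$, $k=1$ and $r=\lceil(C_1/\lambda)^{2/(q+1)}\rceil$ for a large constant $C_1$. The assumed range of $\lambda$ ensures the hypotheses of that theorem and makes the support size at most $s/2$. If $d>3$, add $d-3\le s/2$ variables by Lemma A.3. Then divide the covariance matrix and the penalty by 14.

For $d\ne2$, the required entrywise bound on $W$ follows as in (i), using sets of size two. For $d=2$, the observations lie almost surely in the six-dimensional range of $\Sigma$. Hence $\operatorname{range}W\subseteq\operatorname{range}\Sigma$, and the bound for that subspace gives $\|W\|\le c\lambda$ with the stated probability. ∎
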